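# How the limit of a W-mapping scheme depends on the decay rates of its weights: the semialgebraic case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a viscosity scheme of Jeong that combines a generalized mixed equilibrium problem, a system of generalized equilibrium problems and the $W$-mapping of $N$ nonexpansive mappings with vanishing weights $\lambda_{n,i}$. We work in Euclidean space, with a compact constraint set, semialgebraic data and a constant resolvent parameter. No common solution is assumed to exist.

If the viscosity parameters $\alpha_n$ decrease to zero with divergent sum and $\lambda_{n,i}=\alpha_n^{b_i}$, the scheme converges for every positive exponent vector $b$. The limit is constant on the cells of a finite rational polyhedral partition of the exponents, and it satisfies one inequality along rays. Conversely, on a simplex $b_1+\dots+b_N<\kappa$ with rational $\kappa<1$, every function with these two properties occurs, off finitely many hyperplanes, after $N$ coordinates are added to the space. We also give parameters depending only on $N$ for which the scheme finds the hierarchical solution for all such data.

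## 1 Introduction

Let $H=\mathbb R^d$, and let $C\subset H$ be nonempty, compact and convex, with metric projection $P_C$. We write $\operatorname{Fix}(T)$ for the fixed point set of $T$, and $VI(B,X)$ for the set of $x\in X$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in X$.

The generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C.$$
Its solution set GMEP is the fixed point set of $T_\delta^{(\Theta,\varphi)}(I-\delta F)$, where $T_\delta^{(\Theta,\varphi)}$ is the resolvent. Jeong [1] coupled it with a system of two equilibrium problems that extends the system of Ceng, Wang and Yao [3]. That system is described by the fixed point set $\Omega$ of
$$\Gamma=T^{G_1}_{\mu_1}(I-\mu_1B_1)\,T^{G_2}_{\mu_2}(I-\mu_2B_2).$$
Under the hypotheses of [1] on these data, the mapping
$$S=\Gamma\,T_\delta^{(\Theta,\varphi)}(I-\delta F)P_C:H\to C\tag{1.1}$$
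is nonexpansive. We keep $\delta$ constant, and we insert $P_C$ because the iterates below may leave $C$.

For nonexpansive mappings $T_1,\dots,T_N$ and $\lambda\in[0,1]^N$, the $W$-mapping [4] is given by
$$U_0=I,\qquad U_j=\lambda_jT_jU_{j-1}+(1-\lambda_j)I,\qquad W_\lambda=U_N.$$
With $\lambda_n=(\lambda_{n,1},\dots,\lambda_{n,N})$, the scheme of [1] reads
$$x_{n+1}=\alpha_n\gamma f(W_{\lambda_n}x_n)+(I-\alpha_nA)W_{\lambda_n}Sx_n.\tag{1.2}$$
We use the following assumptions.

- (S1) $S:H\to C$ and $T_1,\dots,T_N:H\to H$ are nonexpansive.
- (S2) $A$ is symmetric with $\bar\gamma I\le A\le I$, $f:H\to H$ is a contraction with constant $k$, $\gamma>0$, and $\tau:=\bar\gamma-\gamma k>0$.
- (S3) $S$, $T_1,\dots,T_N$ and $f$ are semialgebraic.

Thus $M:=A-\gamma f$ is $\tau$-strongly monotone.

An unusual hypothesis in [1, Theorem 3.1] is that $\lambda_{n,i}\to0$ for every $i$. That theorem asserts convergence to the solution of $VI(M,\mathfrak F)$ whenever
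$$\mathfrak F=\bigcap_i\operatorname{Fix}(T_i)\cap\mathrm{GMEP}\cap\Omega\ne\emptyset,$$
with no relation between the weights and $\alpha_n$. Some relation is needed.

**Example 1.1** Take $C=[0,1]$, $S=P_C$, $N=1$, $T_1=0$, $A=I$, $\gamma=1$ and $f\equiv1$, so that $\mathfrak F=\{0\}$. For $\alpha_n=1/(n+1)$, $\lambda_{n,1}=\alpha_n^b$ and $x_1\in C$, the scheme is
$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\alpha_n^b)x_n.$$
Its limit is $0$, $1/2$ or $1$ according as $b<1$, $b=1$ or $b>1$.

The limit is therefore a function of the decay exponents. We ask: *which functions arise in this way, when $\mathfrak F$ is allowed to be empty?*

The closest earlier work concerns hierarchical problems. Moudafi and Maingé [5] studied an iterated limit of a two-parameter implicit scheme. Cianciaruso, Colao, Muglia and Xu [6] showed that the joint limit need not exist. Cabot [7] treated hierarchical minimization by a proximal method with suitably separated parameters. Shafiei, Kungurtsev and Marecek [8] studied explicit trilevel and multilevel methods. In the trilevel case they distinguish three regimes, as in Example 1.1, and use regularity hypotheses to reach the hierarchical solution. These works identify the limit in particular regimes. We know of no earlier description of all the limits that can occur.

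Under (S1)–(S3), Theorem 3.1 shows that the limit always exists for power-law weights, is piecewise constant on rational polyhedra, and obeys an inequality along rays. Theorem 3.2 shows that these are the only restrictions, for generic exponents in a simplex $b_1+\dots+b_N<\kappa<1$ and in a space of dimension $d+N$. In particular, the single regime $\alpha_n=o(\lambda_{n,1}\cdots\lambda_{n,N})$ can contain any finite number of different limits. Theorem 3.3 locates the hierarchical solution among the limits, with no error bound as a hypothesis.

Three ideas in the proofs are borrowed. The use of semialgebraicity to control a path of fixed points goes back to Bewley and Kohlberg [9]. The tracking of a path of finite length appears in Attouch and Cominetti [10]. The dominant-monomial argument comes from the theory of logarithmic limit sets [11, 12].

## 2 Preliminaries

The letter $K$ denotes positive constants that may change from line to line. We write $u\asymp v$ if $u/v$ stays between two positive constants. For $b\in(0,\infty)^N$ put
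$$|b|=b_1+\dots+b_N,\qquad \beta_j(b)=b_j+\dots+b_N,\qquad \alpha^b=(\alpha^{b_1},\dots,\alpha^{b_N}).$$
A *cell* is a nonempty set defined by finitely many affine equations and strict affine inequalities with rational coefficients. It is *conic* if these are homogeneous.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A mapping is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, anything defined from such objects by a first-order formula is semialgebraic. In particular, (1.1) is semialgebraic whenever $C,\Theta,\varphi,F,G_i,B_i$ are.

We need two further standard facts about a semialgebraic function $g:(0,\infty)^m\to\mathbb R$; see [13, Chapters 2 and 9].

- There is a nonzero polynomial $P$ with $P(t,g(t))\equiv0$.
- There is a nonzero polynomial $Q$ such that $g$ is $C^1$ on $\{Q\ne0\}$. Its partial derivatives there are semialgebraic.

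**Lemma 2.1** [14] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\varepsilon_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\varepsilon_n\ge0$. If $\sum\varepsilon_n<\infty$ or $\varepsilon_n=o(\gamma_n)$, then $a_n\to0$.*

**Lemma 2.2** *Assume (S1) and (S2). For $\alpha\in(0,1)$ and $\lambda\in[0,1]^N$, the mapping*
$$\Phi_{\alpha,\lambda}=\alpha\gamma fW_\lambda+(I-\alpha A)W_\lambda S$$
*has a unique fixed point $z(\alpha,\lambda)$. The function $z$ is bounded, is semialgebraic under (S3), and satisfies*
$$\|z(\alpha,\lambda)-z(\alpha',\lambda')\|\le\frac K\alpha\big(|\alpha-\alpha'|+\|\lambda-\lambda'\|\big).\tag{2.1}$$
*Suppose that $\sum\alpha_n=\infty$, and put $z_n=z(\alpha_n,\lambda_n)$. If $\|z_{n+1}-z_n\|$ is summable or is $o(\alpha_n)$, then $x_n-z_n\to0$.*

*Proof* Since $\|I-\alpha A\|\le1-\alpha\bar\gamma$, the mapping $\Phi_{\alpha,\lambda}$ is a contraction with constant $1-\tau\alpha$. By induction on $j$, the point $U_jx$ is bounded and Lipschitz in $\lambda$, uniformly for $x$ in a bounded set. As $S$ has bounded range, $\|z\|\le\gamma k\|z\|+K$. Since $\gamma k<1$, $z$ is bounded. Under (S3) its graph is defined by a semialgebraic equation.

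For $z'=z(\alpha',\lambda')$ we have
$$\tau\alpha\|z-z'\|\le\|\Phi_{\alpha,\lambda}z'-\Phi_{\alpha',\lambda'}z'\|,\tag{2.2}$$
which gives (2.1). Finally,
$$\|x_{n+1}-z_{n+1}\|\le(1-\tau\alpha_n)\|x_n-z_n\|+\|z_{n+1}-z_n\|,$$
and Lemma 2.1 applies. ∎

We shall use the fixed point equation in the form
$$z-W_\lambda Sz=-\alpha D,\qquad D=AW_\lambda Sz-\gamma f(W_\lambda z).\tag{2.3}$$
The vector $D$ is bounded. If $\alpha\to0$ and $\lambda_N\to0$, then $z-Sz\to0$ and $D-Mz\to0$.

**Lemma 2.3** *Let $g:(0,\infty)^m\to\mathbb R^d$ be bounded and semialgebraic, and put $Z(v)=g(e^{-v_1},\dots,e^{-v_m})$. There are a finite nonempty set $\mathcal A\subset\mathbb Z^m\setminus\{0\}$ and constants $K,\theta,r_0>0$ with the following property. Let*
$$\omega(v)=\min_{a\in\mathcal A}|\langle a,v\rangle|.$$
*For each component $\Delta$ of $\{\omega>0\}$ there is a point $c_\Delta$ such that, on $\{v\in\Delta:\omega(v)>r_0\}$, the function $Z$ is $C^1$ and*
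$$\|Z(v)-c_\Delta\|+\|Z'(v)\|\le Ke^{-\theta\omega(v)}.\tag{2.4}$$

*Proof* Enlarging $\mathcal A$ refines the components and decreases $\omega$, so it preserves estimates already obtained. We may therefore assume $d=1$.

Take $P$ and $Q$ as above, and write $P(t,y)=\sum_\nu t^\nu P_\nu(y)$ with all $P_\nu\ne0$. Let $\mathcal A$ contain the unit vectors, the differences of distinct exponents $\nu$ in this sum, and the differences of distinct exponents of $Q$. Each component $\Delta$ is an open conic cell, and each set $\Delta_r=\{v\in\Delta:\omega(v)>r\}$ is nonempty and convex.

Put $t_i=e^{-v_i}$. Throughout $\Delta$, one monomial of $Q$ exceeds each of the others by a factor of at least $e^{\omega(v)}$. Hence, for large $r$, $Q(t)\ne0$ on $\Delta_r$ and $Z$ is $C^1$ there.

In the same way one monomial $t^\nu$ dominates in $P$. Dividing $P(t,g(t))=0$ by it and using the boundedness of $g$, we get
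$$|P_\nu(Z(v))|\le Ke^{-\omega(v)},\qquad v\in\Delta.$$
Thus $P_\nu$ is nonconstant, and $Z(v)$ lies within $Ke^{-\omega(v)/\deg P_\nu}$ of one of its complex roots. For large $r$ this root is the same throughout $\Delta_r$, by continuity and connectedness. Call it $c_\Delta$. This proves the estimate for $Z-c_\Delta$.

Now apply that estimate to the bounded semialgebraic functions
$$-\frac{t_i\partial_ig}{1+|t_i\partial_ig|},$$
extended by zero on $\{Q=0\}$, and enlarge $\mathcal A$ accordingly. On each new component, $\partial_iZ/(1+|\partial_iZ|)$ tends to a constant $c'$, exponentially fast in $\omega$.

Suppose that $c'\ne0$. Then for large $r$ the derivative $\partial_iZ$ has constant sign and is bounded away from zero on $\Delta_r$. This is impossible, because $Z(v+e_i)-Z(v)\to0$ as $\omega(v)\to\infty$ in $\Delta$. So $c'=0$, and (2.4) follows. ∎

**Lemma 2.4** *For $Z$ as in Lemma 2.3, $\mathbb R^m$ has a finite partition into conic cells $\Delta$ with the following property. There is a point $c_\Delta$ such that, for each compact $Y\subset\Delta$ and suitable $K,\theta>0$, the restriction $Z_\Delta$ of $Z$ to $\operatorname{span}\Delta$ is $C^1$ near $rY$ for all large $r$, and*
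$$\|Z(v)-c_\Delta\|+\|Z_\Delta'(v)\|\le Ke^{-\theta r},\qquad v\in rY.$$

*Proof* We use induction on $m$, the case $m=0$ being trivial. The components in Lemma 2.3 have the property, since $\omega(rv)=r\omega(v)$.

The remaining points lie in the hyperplanes $a^\perp$, $a\in\mathcal A$. Write such a hyperplane as $B\mathbb R^{m-1}$ with an integer matrix $B$. The function $u\mapsto Z(Bu)$ has the same form as $Z$, with $g$ replaced by its composition with a monomial mapping. So the induction hypothesis applies to it.

We obtain a finite cover of $\mathbb R^m$ by conic cells with the property. The sign patterns of all linear forms defining these cells give a partition that refines the cover, and the property passes to conic subcells. ∎

The last lemma concerns the problems that will realize prescribed limits. Let $A,f,\gamma$ satisfy (S2) on $\mathbb R^d$, let $C_0$ be a closed ball centred at $0$, and let $p\ge1$ be an integer. Let $E(s,t)$ be a $C^2$ function on $\mathbb R^d\times(0,\infty)^N$ such that, on $C_0\times(0,1]^N$ and for some $c>0$,
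$$0\le\nabla^2E\le I,\qquad ct_j^p\le\partial_{t_j}E\le t_j^p,\qquad \nabla_sE\to0\ \text{ uniformly as }t\to0.\tag{2.5}$$
On this set $\nabla E(x)-\nabla E(x')=B(x-x')$, where $B$ is the mean of the Hessian along the segment. Since $0\le B\le I$, the gradient is $1$-inverse strongly monotone. It extends by continuity to a mapping $F$ on $C=C_0\times[0,1]^N$.

The *model problem* of $E$ consists of the following data in $\mathbb R^{d+N}$.

- We take $\delta=1$ and $\Theta,\varphi,G_i,B_i$ equal to zero, so that $S=P_C(I-F)P_C$.
- $T_j$ is the projection onto the hyperplane $\{t_j=1\}$.
- $A$ and $f$ are replaced by $(s,t)\mapsto(As,t)$ and $(s,t)\mapsto(f(s),0)$.

These data satisfy (S1) and (S2). They satisfy (S3) if $E$ and $f$ are semialgebraic.

**Lemma 2.5** *In a model problem, fix $b$ with $|b|<1$. Write $z(\alpha,\alpha^b)=(s,t)$ and $\bar s=P_{C_0}s$. As $\alpha\to0$,*
$$s-\bar s\to0,\qquad t_j\asymp\alpha^{\beta_j(b)/p},\tag{2.6}$$
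*and, uniformly for $q\in C_0$,*
$$E(\bar s,t)-E(q,t)+\alpha\langle M\bar s,\bar s-q\rangle\le o(\alpha).\tag{2.7}$$

*Proof* Put $w_j=\lambda_j\cdots\lambda_N=\alpha^{\beta_j(b)}$. The mapping $W_\lambda$ leaves $s$ unchanged and replaces $t_j$ by $t_j+w_j(1-t_j)$. Write $Sz=(y,u)\in C$. The fixed point equation gives
$$t_j=(1-\alpha)\big(u_j+w_j(1-u_j)\big)\in(0,1).$$
Hence $P_Cz=(\bar s,t)$, and (2.5) gives $u_j=t_j-\partial_{t_j}E(\bar s,t)\in[0,t_j]$. Therefore
$$\partial_{t_j}E(\bar s,t)+\frac{\alpha}{1-\alpha}\,t_j=w_j(1-u_j).$$
It follows that $ct_j^p\le w_j$, so $t_j,u_j\to0$. Since $\alpha=o(w_j)$, we obtain $\partial_{t_j}E(\bar s,t)/w_j\to1$. Thus $t_j^p\asymp w_j$.

Next put $g=\nabla_sE(\bar s,t)$, which tends to zero. We have
$$y=P_{C_0}(\bar s-g),\qquad s-y=-\alpha\big(Ay-\gamma f(s)\big).$$
As $y\in C_0$, both $\|s-\bar s\|$ and $\|\bar s-y\|$ are at most $\|s-y\|=O(\alpha)$. Consequently
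$$(s-\bar s)+(\bar s-g-y)+g+\alpha M\bar s=o(\alpha).$$
Take the inner product with $y-q$. The second term contributes a nonnegative amount, by the characterization of $P_{C_0}$. In the other three terms we may replace $y-q$ by $\bar s-q$ at a cost of $o(\alpha)$. The first term is then nonnegative as well. Hence
$$\langle g,\bar s-q\rangle+\alpha\langle M\bar s,\bar s-q\rangle\le o(\alpha),$$
and convexity of $E(\cdot,t)$ gives (2.7). ∎

## 3 Main results

We call the parameters *monotone* if $\{\alpha_n\}$ and all $\{\lambda_{n,i}\}$ are nonincreasing sequences in $(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Their *exponent vectors* $b^{(n)}$ are defined by $\lambda_n=\alpha_n^{b^{(n)}}$.

**Theorem 3.1** *Assume (S1)–(S3). There are a finite partition of $(0,\infty)^N$ into cells and a function $L:(0,\infty)^N\to\operatorname{Fix}(S)$, constant on each cell, with the following properties.*

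*(i) Suppose that the parameters are monotone and that $b^{(n)}$ eventually stays in a compact subset of one cell. Then, for every $x_1$, the sequence (1.2) converges to the value of $L$ on that cell. In particular, for monotone parameters with $\lambda_n=\alpha_n^b$, it converges to $L(b)$.*

*(ii) For all $b\in(0,\infty)^N$ and $0<\rho<1$,*
$$\langle ML(b),\,L(\rho b)-L(b)\rangle\ge0.\tag{3.1}$$

*Proof* Step 1. The partition.

Apply Lemma 2.4 to the function equal to $z$ on $(0,1)^{N+1}$ and to zero elsewhere. The nonempty sets
$$\sigma=\{b\in(0,\infty)^N:(1,b)\in\Delta\}$$
are cells that partition $(0,\infty)^N$. Put $L=c_\Delta$ on $\sigma$. Then
$$L(b)=\lim_{\alpha\to0}z(\alpha,\alpha^b),\tag{3.2}$$
and $L(b)\in\operatorname{Fix}(S)$ by the observation following (2.3).

Step 2. Proof of (i).

Cells are convex, so $b^{(n)}$ eventually lies in a compact convex set $Y\subset\sigma$. Put
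$$v_n=\log(1/\alpha_n)\,(1,b^{(n)}).$$
Then $z_n=Z(v_n)\to c_\Delta$.

Join the points $v_n$, $n\ge n_0$, by segments. Every point $v$ of this path has the form $r(1,b)$ with $b\in Y$ and $r\ge\log(1/\alpha_{n_0})$, and satisfies $\|v\|_1\le Kr$. For large $n_0$, Lemma 2.4 therefore gives $\|Z'_\Delta(v)\|\le Ke^{-\theta'\|v\|_1}$ along the path, with some $\theta'>0$.

All coordinates are nondecreasing along the path, so $\|v\|_1$ is an arc length parameter for the $\ell^1$ norm. Hence
$$\sum_{n\ge n_0}\|z_{n+1}-z_n\|\le K\int_0^\infty e^{-\theta'u}\,du<\infty.$$
Lemma 2.2 now gives $x_n\to c_\Delta$.

Step 3. Proof of (ii).

Let $\lambda=\alpha^b$ and $\alpha'=\alpha^{1/\rho}$, so that also $\lambda=(\alpha')^{\rho b}$. By (3.2),
$$z=z(\alpha,\lambda)\to L(b),\qquad z'=z(\alpha',\lambda)\to L(\rho b).$$
Both points satisfy (2.3) with the same monotone operator $I-W_\lambda S$. Denoting the corresponding vectors by $D$ and $D'$, we get
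$$\langle D,z'-z\rangle\ge\frac{\alpha'}{\alpha}\langle D',z'-z\rangle.$$
The right side tends to zero and $D\to ML(b)$. This proves (3.1). ∎

For the converse, put $\Sigma_\kappa=\{b\in(0,\infty)^N:|b|<\kappa\}$.

**Theorem 3.2** *Let $A,f,\gamma$ satisfy (S2) on $\mathbb R^d$, with $f$ semialgebraic, and let $\kappa\in(0,1)$ be rational. Let $O$ be obtained from $\Sigma_\kappa$ by removing finitely many rational affine hyperplanes. For a function $L_0:O\to\mathbb R^d$ that is constant on each component of $O$, the following are equivalent.*

*(a) $\langle ML_0(b),L_0(\rho b)-L_0(b)\rangle\ge0$ whenever $0<\rho<1$ and $b,\rho b\in O$.*

*(b) Some semialgebraic model problem in $\mathbb R^{d+N}$ has $L(b)=(L_0(b),0)$ for every $b\in O$.*

*Proof* Theorem 3.1(ii) shows that (b) implies (a). Assume (a). By (2.6), the added coordinates $t_j$ record the sizes of the weights. We use them to switch half-space constraints on $s$ on and off.

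Step 1. A half-space and a polytope for each component.

Let $q_\sigma$ be the value of $L_0$ on the component $\sigma$. Choose $C_0$ containing all the points $q_\sigma$, and choose $p$ with $p/(p+1)>\kappa$. Put
$$h_\sigma(s)=\max\{0,\langle Mq_\sigma,q_\sigma-s\rangle\},\qquad \Pi_\sigma=\operatorname{conv}(\{0\}\cup\overline\sigma).$$
The polytope $\Pi_\sigma$ is the closure of $\{\rho b:b\in\sigma,\ 0<\rho<1\}$. A component $\sigma'$ is open, so if it meets $\Pi_\sigma$, it meets the latter set. Thus (a) gives
$$\sigma'\cap\Pi_\sigma\ne\emptyset\quad\Longrightarrow\quad h_\sigma(q_{\sigma'})=0.\tag{3.3}$$

Since $\Pi_\sigma$ is a rational polytope containing $0$, there are finite sets $\mathcal L_\sigma,\mathcal L'_\sigma$ of nonzero rational linear forms with
$$\Pi_\sigma=\{b:\ \ell(b)\le1\ (\ell\in\mathcal L_\sigma),\quad \ell(b)\ge0\ (\ell\in\mathcal L'_\sigma)\}.$$
We include in $\mathcal L_\sigma$ the forms $\frac{p+1}p\beta_j$, $1\le j\le N$. Their inequalities are redundant, by the choice of $p$. All the inequalities are strict on the open set $\sigma$.

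Step 2. The switches.

The forms $\beta_1,\dots,\beta_N$ are a basis of the rational linear forms. For $\ell=\sum c_j\beta_j$ put $m_\ell(t)=\prod t_j^{pc_j}$. Fix a piecewise polynomial $C^2$ function $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $(0,1]$ and $0$ on $[2,\infty)$. Define
$$\psi_\sigma=\Big(\sum_{\ell\in\mathcal L_\sigma}m_\ell^{-1}\Big)^{-1/2}\prod_{\ell\in\mathcal L'_\sigma}\chi(m_\ell).$$
This function is semialgebraic and $C^2$ on $(0,\infty)^N$.

The operators $t_j\partial_j$ multiply monomials by constants. Applying at most two of them to the first factor gives a function bounded by a constant times that factor. Applying them to $\chi(m_\ell)$ gives a bounded function, because $\chi'$ is supported in $[1,2]$. The sum in the first factor contains every $t_l^{-(p+1)}$. Hence
$$|\psi_\sigma|+|t_j\partial_j\psi_\sigma|+|t_it_j\partial_i\partial_j\psi_\sigma|\le K\min_l t_l^{(p+1)/2}.\tag{3.4}$$

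Suppose that $t_j\asymp\alpha^{\beta_j(b)/p}$ as $\alpha\to0$. Then $m_\ell(t)\asymp\alpha^{\ell(b)}$, and we claim that
$$\frac{\psi_\sigma(t)^2}{\alpha}\to\begin{cases}\infty,&b\in\sigma,\\0,&b\notin\Pi_\sigma.\end{cases}\tag{3.5}$$
If $b\in\sigma$, all the cutoffs are eventually $1$, and $\psi_\sigma^2\asymp\alpha^{e}$ with $e=\max_{\ell\in\mathcal L_\sigma}\ell(b)<1$. If $b\notin\Pi_\sigma$, one defining inequality fails. When it belongs to $\mathcal L'_\sigma$, a cutoff is eventually zero. When it belongs to $\mathcal L_\sigma$, we have $\psi_\sigma^2\le m_\ell=o(\alpha)$.

Step 3. The convex function.

Put
$$E(s,t)=\varepsilon\Big(K_0\sum_{j=1}^Nt_j^{p+1}+\sum_\sigma\psi_\sigma(t)^2h_\sigma(s)^4\Big).\tag{3.6}$$
This function is semialgebraic and $C^2$. We show that it satisfies (2.5) when $K_0$ is large and $\varepsilon>0$ is then chosen small.

Fix $\sigma$ and a direction $(\xi,\eta)$, and drop the index $\sigma$. Let $\psi',\psi''$ be the derivatives of $\psi$ in the direction $\eta$. Put $u=-\psi h\langle Mq,\xi\rangle$ and $v=h^2\psi'$. The second derivative of $\psi^2h^4$ in the direction $(\xi,\eta)$ is
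$$12u^2+16uv+2v^2+2h^4\psi\psi''\ \ge\ -4v^2-2h^4|\psi\psi''|.$$
By (3.4),
$$(\psi')^2+|\psi\psi''|\le K\sum_jt_j^{p-1}\eta_j^2.$$
The function $h$ is bounded on $C_0$. The first term in the bracket of (3.6) has second derivative $K_0p(p+1)\sum_jt_j^{p-1}\eta_j^2$. So $\nabla^2E\ge0$ on $C_0\times(0,1]^N$ for large $K_0$. The same formulas show that $\nabla^2E$ is bounded there.

Moreover, (3.4) gives $|\partial_{t_j}(\psi^2h^4)|\le Kt_j^p$, and $\nabla_s(\psi^2h^4)\to0$ uniformly as $t\to0$. Increasing $K_0$ and then decreasing $\varepsilon$ yields (2.5).

Step 4. The limit.

Consider the model problem of $E$. Let $b$ lie in the component $\sigma'$, and put $q=q_{\sigma'}$. By (2.6), $t\to0$ and (3.5) applies.

For each $\sigma$, either $b\in\Pi_\sigma$, and then $h_\sigma(q)=0$ by (3.3), or $\psi_\sigma(t)^2=o(\alpha)$ by (3.5). Hence
$$E(\bar s,t)-E(q,t)\ge\varepsilon\,\psi_{\sigma'}(t)^2h_{\sigma'}(\bar s)^4-o(\alpha).$$
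Together with (2.7), this gives
$$\varepsilon\,\frac{\psi_{\sigma'}(t)^2}{\alpha}\,h_{\sigma'}(\bar s)^4+\langle M\bar s,\bar s-q\rangle\le o(1).$$

Let $s^*$ be a cluster point of $\bar s$ as $\alpha\to0$. The first term is nonnegative, so $\langle Ms^*,s^*-q\rangle\le0$. Its coefficient tends to infinity, so $h_{\sigma'}(s^*)=0$, that is, $\langle Mq,s^*-q\rangle\ge0$. Subtracting gives $\tau\|s^*-q\|^2\le0$. Thus $z(\alpha,\alpha^b)\to(q,0)$, and (b) follows from (3.2). ∎

Among the values of $L$ there is a distinguished one. Define
$$X_{N+1}=\operatorname{Fix}(S),\qquad X_j=VI(I-T_j,X_{j+1})\quad(j=N,\dots,1).$$
Each $X_j$ with $j\le N$ is the fixed point set of $P_{X_{j+1}}T_j$, so all these sets are nonempty, compact and convex. The *hierarchical solution* $x^*$ is the unique point of $VI(M,X_1)$.

If $\mathfrak F\ne\emptyset$, then $x^*$ is the point sought in [1]. Indeed, the two averaged mappings $\Gamma$ and $T_\delta^{(\Theta,\varphi)}(I-\delta F)$ then have a common fixed point, so $X_{N+1}=\mathrm{GMEP}\cap\Omega$. Since $I-T_j$ is $\frac12$-inverse strongly monotone, it follows successively that $X_j=X_{j+1}\cap\operatorname{Fix}(T_j)$.

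**Theorem 3.3** *Assume (S1)–(S3).*

*(i) There is $\Lambda>1$, depending on the data, such that $L(b)=x^*$ whenever $b_0:=1-|b|>0$ and $b_j\ge\Lambda b_{j-1}$ for $j=1,\dots,N$.*

*(ii) Define $r_n>0$ by $r_n+r_n^2+\dots+r_n^{N+1}=\log(n+1)$, and put*
$$\alpha_n=\frac1{n+1},\qquad\lambda_{n,i}=\exp(-r_n^{\,i+1}).$$
*Then (1.2) converges to $x^*$ for every $x_1$.*

*Proof* Introduce $\lambda_0\in(0,1)$ and set $\alpha=\lambda_0\lambda_1\cdots\lambda_N$. We regard $z$ as a function of $(\lambda_0,\dots,\lambda_N)$.

Step 1. We show that $\lim_{\lambda_0\to0}\cdots\lim_{\lambda_N\to0}z=x^*$.

This is an iterated limit of the kind considered in [5]. Put $M_0=M$ and, for $1\le j\le N$,
$$M_j=I-T_jU_{j-1}+\lambda_0\cdots\lambda_{j-1}M=(I-T_j)U_{j-1}+\lambda_{j-1}M_{j-1}.$$
Each $M_j$ is continuous and strongly monotone, and depends only on $\lambda_0,\dots,\lambda_{j-1}$. Let $z^j$ be the unique point of $VI(M_j,X_{j+1})$. In particular, $z^0=x^*$.

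As $\lambda_N\to0$, equation (2.3) becomes
$$z-Sz=-\lambda_N\big(M_Nz+o(1)\big).$$
Cluster points of $z$ therefore lie in $X_{N+1}$. Since $\langle z-Sz,z-y\rangle\ge0$ for $y\in X_{N+1}$, they solve $VI(M_N,X_{N+1})$. Hence $z\to z^N$.

Next let $\lambda_{j-1}\to0$, with the earlier parameters fixed. Then $M_j\to R:=I-T_j$ uniformly on $C$, so cluster points of $z^j$ lie in $X_j$. Put $u=U_{j-1}z^j$, so that $\|u-z^j\|=O(\lambda_{j-1})$. For $y\in X_j$,
$$\begin{aligned}\langle Ru,y-z^j\rangle&=\langle Ry,y-z^j\rangle+\langle Ru-Ry,y-u\rangle+\langle Ru-Ry,u-z^j\rangle\\&\le-\tfrac12\|Ru-Ry\|^2+\|Ru-Ry\|\,\|u-z^j\|\\&\le\tfrac12\|u-z^j\|^2.\end{aligned}$$
Combining this with $\langle M_jz^j,y-z^j\rangle\ge0$ gives
$$\langle M_{j-1}z^j,y-z^j\rangle\ge-K\lambda_{j-1}.$$
Thus $z^j\to z^{j-1}$, which completes the step.

Step 2. Proof of (i).

Apply Lemma 2.3 to $z$ in the variables $\lambda_j=e^{-v_j}$, $0\le j\le N$, extended by zero. Put $\Lambda=2\max_{a\in\mathcal A}\|a\|_1$ and
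$$V=\{v:\ v_0>0,\quad v_j\ge\Lambda v_{j-1}\ \ (1\le j\le N)\}.$$
Let $v\in V$, and let $a_j$ be the last nonzero entry of $a\in\mathcal A$. Then $|\sum_{i<j}a_iv_i|\le v_j/2$. Hence $\langle a,v\rangle$ has the sign of $a_j$ and modulus at least $v_0/2$.

So $V$ lies in a single component $\Delta$, and for $v\in V$ with $v_0$ large,
$$\|Z(v)-c_\Delta\|+\|Z'(v)\|\le Ke^{-\theta v_0/2}.\tag{3.7}$$
Let $v_N,v_{N-1},\dots,v_0$ tend to infinity in this order. Step 1 gives $c_\Delta=x^*$. Taking $v=r(b_0,\dots,b_N)$ with $r\to\infty$ proves (i).

Step 3. Proof of (ii).

The curve $v(r)=(r,r^2,\dots,r^{N+1})$ lies in $V$ for $r\ge\Lambda$. By (3.7), $Z(v(r))\to x^*$, and its derivative has norm at most $Kr^Ne^{-\theta r/2}$ for large $r$. Since $z_n=Z(v(r_n))$ and $r_n$ increases to infinity, $\sum\|z_{n+1}-z_n\|<\infty$. Lemma 2.2 finishes the proof. ∎

Theorem 3.2 has two immediate consequences.

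**Corollary 3.1** *Let $N\ge2$ and let $\kappa\in(0,1)$ be rational. Cut $\Sigma_\kappa$ by finitely many rational hyperplanes through the origin, and assign an arbitrary point $q_\sigma\in\mathbb R^d$ to each resulting open piece $\sigma$. Then some semialgebraic model problem has $L=(q_\sigma,0)$ on every $\sigma$. For $N=1$, every nonnegative nonincreasing step function on $(0,\kappa)$ with finitely many jumps, all at rational points, is realized off its jumps by a model problem in $\mathbb R^2$.*

*Proof* Take $A=I$, $f=0$ and $\gamma=1$. In the first case $L_0(\rho b)=L_0(b)$. In the second case $L_0(\rho b)\ge L_0(b)\ge0$. So condition (a) holds in both. ∎

**Corollary 3.2** *For every $b\in(0,\infty)^N$ there are data satisfying (S1)–(S3) with $L(b)\ne x^*$. Thus the weights in Theorem 3.3(ii) cannot be replaced by fixed powers of $\alpha_n$.*

*Proof* If $|b|\ge1$, use Example 1.1 with $T_2=\dots=T_N=I$. Then $x^*=0$, while $L(b)$ is $1/2$ or $1$.

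If $|b|<1$, choose a rational $\kappa\in(|b|,1)$. Use the construction of Theorem 3.2 with $d=1$, $A=I$, $f=0$, $\gamma=1$, $O=\Sigma_\kappa$ and $L_0\equiv1$. The set $\operatorname{Fix}(S)$ consists of the minimizers of (3.6), extended continuously to $C$, so it equals $C_0\times\{0\}$. On this set each $I-T_j$ is a constant vector orthogonal to it. Hence $X_1=C_0\times\{0\}$ and $x^*=0$, whereas $L(b)=(1,0)$. ∎

**Remark 3.1** Assumption (S3) cannot be dropped from Theorem 3.1. Take $d=N=p=1$, $C_0=[-1,1]$, $A=I$, $f=0$, $\gamma=1$ and
$$E(s,t)=\varepsilon t^2\big(K_0+(s-\sin\log t)^2\big).$$
The derivatives $\partial_{ss},\partial_{st},\partial_{tt},\partial_t$ of $E/\varepsilon$ are $2t^2$, $O(t)$, $2K_0+O(1)$ and $2K_0t+O(t)$, with error bounds independent of $K_0$. So (2.5) holds for large $K_0$ and small $\varepsilon$.

Let $b<1/2$. Lemma 2.5 with $q=\sin\log t$ gives $t\asymp\alpha^b$ and $t^2(\bar s-\sin\log t)^2=O(\alpha)$. Hence the continuous path $z(\alpha,\alpha^b)$ clusters at every point of $[-1,1]\times\{0\}$.

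For $\alpha_n=(n+1)^{-1/3}$, estimate (2.1) shows that this path moves by $O(n^{-2/3})=o(\alpha_n)$ on $[\alpha_{n+1},\alpha_n]$. By Lemma 2.2, the sequence (1.2) with $\lambda_n=\alpha_n^b$ also clusters at every point of the segment. A related oscillation for under-relaxed cyclic projections was constructed in [15].

**Remark 3.2** For $|b|>1$ the mapping $T_1$ has no influence on $L(b)$. Replacing $\lambda_1$ by $0$ changes $W_\lambda x$ by at most $\lambda_1\cdots\lambda_N\|T_1x-x\|$, so by (2.2) it changes $z$ by $O(\alpha^{|b|-1})$. This is why Theorem 3.2 is stated inside the simplex $|b|<1$. That theorem does not prescribe the values of $L$ on the removed hyperplanes or in the strip $\kappa\le|b|\le1$, and we do not characterize them.

## References

1. Jeong, JU: Strong convergence theorems for a generalized mixed equilibrium problem and variational inequality problems. Fixed Point Theory Appl. 2013, 65 (2013)
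2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12, 1401–1432 (2008)
3. Ceng, LC, Wang, CY, Yao, JC: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. 67, 375–390 (2008)
4. Atsushiba, S, Takahashi, W: Strong convergence theorems for a finite family of nonexpansive mappings and applications. Indian J. Math. 41, 435–453 (1999)
5. Moudafi, A, Maingé, PE: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. 2006, Article ID 95453 (2006)
6. Cianciaruso, F, Colao, V, Muglia, L, Xu, HK: On an implicit hierarchical fixed point approach to variational inequalities. Bull. Aust. Math. Soc. 80, 117–124 (2009)
7. Cabot, A: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. 15, 555–572 (2005)
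8. Shafiei, A, Kungurtsev, V, Marecek, J: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version
9. Bewley, T, Kohlberg, E: The asymptotic theory of stochastic games. Math. Oper. Res. 1, 197–208 (1976)
10. Attouch, H, Cominetti, R: A dynamical approach to convex minimization coupling approximation with the steepest descent method. J. Differ. Equ. 128, 519–540 (1996)
11. Bergman, GM: The logarithmic limit-set of an algebraic variety. Trans. Am. Math. Soc. 157, 459–469 (1971)
12. Alessandrini, D: Logarithmic limit sets of real semi-algebraic sets. Adv. Geom. 13, 155–190 (2013)
13. Bochnak, J, Coste, M, Roy, MF: Real Algebraic Geometry. Springer, Berlin (1998)
14. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. 66, 240–256 (2002)
15. Cominetti, R, Roshchina, V, Williamson, A: A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. arXiv:1801.03216
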